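# On Learning Sparsely Used Dictionaries from Adversarially Incomplete Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for dictionary learning from incomplete data require the missing entries to be chosen independently of the data. Saturation, detection limits and signal-dependent dropouts all violate this requirement. We show that no assumption on the erasure mechanism is needed. An adversary who sees the dictionary and all the samples erases all but a constant fraction $\rho$ of each sample. For random overcomplete dictionaries, with sparsity up to nearly the square root of the dimension, we give a polynomial-time algorithm that uses almost linearly many such samples. If $\rho>1/2$, it recovers the dictionary to any fixed accuracy. For every $\rho>0$, it recovers the dictionary up to a separate labeling of the atoms on at most $\lfloor1/\rho\rfloor$ groups of coordinates, and this number is optimal. The main ingredient is a completion theorem for high-rank matrices whose observation pattern is chosen after seeing their entries.

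## 1 Introduction

### 1.1 Motivation

Dictionary learning asks for a matrix $A\in\mathbb R^{n\times m}$, given samples that are sparse combinations of its columns, or *atoms*. Provable algorithms are available when the samples are fully observed [1, 3, 4, 17]. In hyperspectral imaging [23] and glucose monitoring [15], however, large parts of a sample can be missing. Nguyen, Soni and Hegde [16] gave the first polynomial-time guarantee for this setting. They assume that entries are revealed independently with a fixed probability, and that a hold-out set of complete samples is available.

Real erasures seldom follow that model. They come in bands and bursts, and they often depend on the very values they hide. Such dependence has been regarded as a basic obstacle. Naumova and Schnass [15, Section 2] point out that an atom cannot be recovered if its presence always triggers the same erasures. They conclude that some independence between signals and masks has to be assumed.

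We ask what can be learned with no independence at all. For a random dictionary, it turns out that data-dependent erasures can hide only a vanishing part of the rows that are observed with constant frequency. The one substantial ambiguity that remains is already present for masks fixed in advance.

### 1.2 Our Contributions

The samples are the columns of $Y=AX/\sqrt k$. The dictionary $A$ has i.i.d. entries and $n\le m=O(n)$ atoms. Each column of $X$ has a random support of size $k$, with arbitrary values of bounded dynamic range. For any fixed small $\delta>0$, we allow $1\ll k\le m^{1/2-2\delta}$ and use about $m^{1+\delta}$ samples. An adversary who knows $A$ and $X$ decides which entries we see, and may also add a small constant amount of noise.

1. Call a mask *dense* if every large combinatorial rectangle contains a constant fraction of revealed entries. Although $Y$ typically has full rank, we can complete it from any dense mask.

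**Theorem 1 (Informal, completion).** *A polynomial-time algorithm recovers $Y$ to any fixed mean-square error from every dense mask, including masks chosen after seeing $Y$.*

2. We then drop all structure from the mask. Each row of the dictionary is weighted by how often it is observed, since a row that is never seen cannot be learned.

**Theorem 2 (Informal, learning).** *Suppose that at least $\rho n$ entries of each sample are revealed, for a constant $\rho>0$. A polynomial-time algorithm splits the coordinates into at most $\lfloor1/\rho\rfloor$ groups and recovers $A$ to any fixed mean-square error, up to one signed permutation of the atoms per group. If $\rho>1/2$, there is a single group.*

3. Both qualifications in this statement are necessary.

**Theorem 3 (Informal, lower bounds).** *No procedure can guarantee fewer than $\lfloor1/\rho\rfloor$ groups. For $\rho<1$, no procedure can guarantee mean-square error below order $1/k$.*

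Thus an adversary who erases 49% of every sample cannot prevent efficient recovery, while one who erases 50% can prevent recovery by any method. One who erases 99% can essentially do no more than cut the dictionary into a hundred learnable pieces.

For i.i.d. masks of any constant density, our algorithm needs only one group and no complete samples. For random dictionaries and fixed accuracy, this removes the hold-out set whose necessity was left open in [16]. Our guarantee does not subsume that of [16], which concerns deterministic dictionaries and gives much smaller column-wise error. Our constants also grow very quickly as the target error and $\rho$ decrease, although the exponent of the running time does not.

### 1.3 Techniques

With independent erasures, a zero-filled and rescaled sample is an unbiased estimate of the complete one. An adversary destroys this property. Suppose it draws a sample $y'$ from a decoy dictionary and erases the entries of $y$ whose signs disagree with $y'$. The zero-filled vector is $\frac12y+\frac12|y|\circ\operatorname{sgn}(y')$, in which decoy atoms are about as visible as true ones.

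We therefore make no initial attempt to identify true atoms. We fit the observed entries greedily, using a constant factor more atoms than the truth and accepting decoys freely. The difficulty is to show that the fit $M$ is also correct on the hidden entries. Uniform convergence does not apply, because the mask depends on $Y$.

Our main tool is an approximate Stein identity for the error $D=Y-M$. It says that the entries of $Y$ and $D$ obey Gaussian integration by parts, with a covariance profile $\tau$ that has only a bounded number of distinct columns. The identity holds simultaneously for all fits that the algorithm could produce. A nondegenerate Gaussian is rarely near zero, so $\tau$ must nearly vanish on the mask, where $D$ is small. Since $\tau$ is simple and the mask is dense, $\tau$ nearly vanishes everywhere. Hence $D$ is uncorrelated with $Y$, and a ridge penalty then forces $D$ to be small.

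An arbitrary mask is handled by decomposing it into dense blocks. We complete each block, extract its atoms by robust clustering, and align blocks that share coordinates. The threshold $1/2$ enters only in the alignment.

**Table 1: Approaches to learning sparse factor models.**

| Reference | Missing entries | Complete samples needed | Guarantee |
|---|---|---|---|
| [1, 3, 4, 17] | none | all | polynomial-time recovery |
| [15, 23] | independent of the data | none | empirical |
| [20] | i.i.d. | none | error bound for an intractable estimator |
| [16] | i.i.d. | $\widetilde O(m)$ | polynomial time, column-wise error |
| This paper | arbitrary and data-dependent | none | polynomial time, any fixed mean-square error |

### 1.4 Relation to Prior Work

The closest work is [16], together with the statistical analysis of sparse factor completion in [20]. Both use independent random masks. Rencker et al. [18] give practical algorithms for learning dictionaries from clipped signals. We know of no earlier guarantee, efficient or not, for recovering a dictionary under arbitrary data-dependent erasures.

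Deterministic results on low-rank completion [8, 13] hold for all matrices in a class, so they do allow data-dependent masks. Our notion of a dense mask is a quantitative form of Chatterjee's condition [8]. Those guarantees deteriorate with the rank or a factorization norm, and give nothing for the matrices considered here.

Several of our tools are borrowed. Correlation graphs and common neighborhoods were introduced to dictionary learning in [1, 3], and we analyze them by dependent random choice [10]. Göbel, Ruff and Schiller [12] recover overlapping cliques in dense intersection graphs, with a corruption budget proportional to the size of one clique. Our graphs are sparse, but false edges may outnumber all true edges. Bhaskara and Tai [6] studied greedy fitting with extra atoms for complete data. The mask decomposition is an energy-increment argument in the style of Frieze and Kannan [11].

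The proof of the Stein identity starts from the leave-out expansion used for locally dependent sums [9]. Its entropy bound is inspired by the Katz–Trevisan argument for locally decodable codes [14] and by the connection between such codes and Gaussian width [7].

### 1.5 Organization

Section 2 sets up the model. Section 3 treats completion, Section 4 treats dictionary recovery, and Section 5 proves the lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $A_{j\bullet}$ and $A_{\bullet i}$ for rows and columns, $A_J$ for the submatrix with rows in $J$, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean or spectral. The Schatten 4-norm $\|U\|_{(4)}=\|UU^T\|_F^{1/2}$ satisfies $\|UV\|_F\le\|U\|_{(4)}\|V\|_{(4)}$ and $\|U\|_{(4)}^2\le\|U\|\|U\|_F$. See [5] for these and other matrix inequalities.

The matrix $\operatorname{clip}(U,a)$ is obtained by lowering every singular value above $a$ to $a$. This is a projection onto a convex set, so it does not increase Frobenius distances.

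We write $\operatorname{av}[U]$ for the average entry of $U$. Products and scalar functions inside $\operatorname{av}$ act entrywise. Put $\langle U,V\rangle=\operatorname{av}[UV]$ and $|U|_r=\operatorname{av}[|U|^r]^{1/r}$. Running times count real arithmetic operations, with singular value decompositions allowed.

Fix $\delta\in(0,1/4)$ and $\Lambda\ge1$. The learner knows $m,k,\delta,\Lambda$. The complete data are $Y=AX/\sqrt k\in\mathbb R^{n\times p}$.

**Assumption 1.** We have $n\le m\le\Lambda n$. The entries of $A$ are i.i.d. and symmetric, with variance 1 and sub-Gaussian norm at most $\Lambda$.

**Assumption 2.** The matrix $X$ is independent of $A$. The supports of its columns $x_1,\dots,x_p$ are independent uniform $k$-subsets of $[m]$. Its nonzero entries have magnitudes in $[1/\Lambda,\Lambda]$ and are otherwise arbitrary.

**Assumption 3.** We have $p=\lceil m^{1+\delta}\rceil$ and $k\le m^{1/2-2\delta}$. Also $k\to\infty$ as $n\to\infty$, arbitrarily slowly.

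**Assumption 4.** The learner receives a mask $\Omega\in\{0,1\}^{n\times p}$ and the matrix $\Omega\circ(Y+W)$. Both $\Omega$ and the noise $W$ may be arbitrary functions of $A$, $X$ and further randomness.

**Definition 1 (Error).** Let $\pi_j$ be the fraction of samples in which row $j$ is revealed. For an estimate $\widehat A$ and a partition $\mathcal G$ of $[n]$ into groups, put
$$\operatorname{err}(\widehat A,\mathcal G)=\frac1{nm}\sum_{G\in\mathcal G}\min_P\sum_{j\in G}\pi_j\|\widehat A_{j\bullet}-A_{j\bullet}P\|^2,$$
where $P$ ranges over signed permutation matrices.

**Definition 2 (Block).** Given constants $\gamma,\alpha\in(0,1]$, a *block* is a pair $J\subseteq[n]$, $T\subseteq[p]$ with $|J|\ge\gamma n$ and $|T|\ge\alpha p$.

**Definition 3 (Dense mask).** A mask is *$(\gamma,\eta)$-dense* on $(J,T)$ if every rectangle $J'\times T'\subseteq J\times T$ contains at least $\gamma|J'||T'|-\eta|J||T|$ revealed entries.

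When a block is fixed, all matrices are restricted to it. We let $T_i$ be the set of samples in $T$ that use atom $i$, and put $N=k|T|/m$. Then
$$k|T|=mN,\qquad \alpha km^{\delta}\le N\le2m^{1/2-\delta}.$$
Atom $i$ is *typical* if $\big||T_i|-N\big|\le k^{-1/4}N$. Let $\bar X$ be $X$ with the rows of atypical atoms set to zero. Given a constant $H$, let $\bar A$ be $A$ with entries of magnitude above $H$ set to zero.

**Conventions.** The constants $C,c>0$ depend only on $\delta,\Lambda,\gamma$. It is essential that *no constant or algorithm parameter in Theorems 4 and 5 depends on $\alpha$*. Only the terms $O(\cdot)$ and $o(\cdot)$ may do so, and they are uniform over blocks and over the adversary's choices. "W.h.p." means with probability $1-o(1)$, for each fixed value of the parameters, including $\alpha$.

The next two lemmas collect facts about the random instance. They are proved in Appendix C.

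**Lemma 1.** *Let $S$ be the 0/1 support pattern of $X$, and let $q=k/m$. There are constants $C_0,C$ depending only on $\delta,\Lambda$ such that the following hold w.h.p.*

- **(a)** $\|S-q\mathbf 1\mathbf 1^T\|^2\le6pq$.
- **(b)** *Two distinct atoms share at most $C_0$ samples, and two distinct samples share at most $C_0$ atoms.*
- **(c)** *Every submatrix of $S$ with $a\le m^{1/2+\delta}$ rows and $b$ columns has at most $C_0(a+b)$ ones.*
- **(d)** *We have $\|A\|,\|\bar A\|\le C\sqrt n$, $\sum_{j,i}A_{ji}^4\le Cnm$, and $\sum_jY_{js}^4\le Cn$ for every $s$.*
- **(e)** *Given a finite family $\mathcal Q$ of matrices that depends only on $X$, every $Q\in\mathcal Q$ satisfies*
$$\sum_j|A_{j\bullet}QA_{j\bullet}^T-\operatorname{tr}Q|\le C(n+\log|\mathcal Q|)\|Q\|_F.$$

In particular, $|Y|_4\le C$ on every block.

**Lemma 2.** *On the event of Lemma 1, every block has the following properties. For $U\subseteq T$ write $n_i=|T_i\cap U|$, and put $t=\lceil2/\delta\rceil$.*

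- **(i)** *There are $o(m)$ atypical atoms. Summed over them, $\sum|T_i|=o(mN)$ and $\sum|T_i|^2=o(mN^2)$.*
- **(ii)** *We have $\sum_{i\ne i'}|T_i\cap T_{i'}|^2=o(mN^2)$. Let $X_1,X_2\in[-\Lambda,\Lambda]^{m\times T}$ vanish wherever $X$ does. Apart from its diagonal entries at typical atoms, $X_1X_2^T$ has Frobenius norm $o(N\sqrt m)$. Moreover $\|X_1\|_{(4)}^4\le CmN^2$, and $X_1=X'+X''$ with $\|X'\|\le C\sqrt N$ and $\|X''\|_F^2=o(mN)$.*
- **(iii)** *If $h\ge2C_0$ and $|U|=O(hN)$, then $\sum_{i:n_i\ge h}n_i\le2C_0|U|$.*
- **(iv)** *If $h\ge0$ and $|U|=O(N)$, then $\sum_{i:n_i\le h}n_i^2\le2C_0(h+k)|U|$.*
- **(v)** *If $|U|=O(kN)$, then $\sum_{i\text{ typical}}\min\{1,(n_i+C_0k)/|T_i|\}^t\le C|U|/N+1$.*
- **(vi)** $|Y-\bar A\bar X/\sqrt k|_2\le C/H+o(1)$.

*Properties (i)–(v) use only parts (a)–(c) of Lemma 1, which concern $X$ alone.*

## 3 A Descent-Style Completion Algorithm

Fix a block and a small $\lambda>0$. We decrease the ridge loss
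$$\Phi(M)=|\Omega\circ(Y+W-M)|_2^2+\lambda|M|_2^2$$
by adding one sparsely used atom at a time. Given a residual $R$ and a constant $L_1\ge1$, call a pair $b\in\{\pm1\}^J$, $z\in\{0,\pm1\}^T$ *useful* if
$$\|z\|^2\le L_1N\qquad\text{and}\qquad\langle R,bz^T/\sqrt k\rangle\ge\frac1{L_1m}.$$
Lemma 3 below supplies $L_1$ and a routine that searches for useful pairs.

> **Algorithm 1: Completion of a block**
>
> 1. Set $M\leftarrow0$.
> 2. Set $R\leftarrow\Omega\circ(Y+W-M)-\lambda M$ and run the search routine. If it finds no useful pair $(b,z)$, output $M$.
> 3. Set $M\leftarrow M+bz^T/(2L_1^2\sqrt k)$.
> 4. Set $M\leftarrow uM$, where $u\in[0,1]$ minimizes $\Phi(uM)$. Return to step 2.

**Theorem 4.** *For all $\gamma,\varepsilon\in(0,1]$ there are $\lambda,\eta>0$ such that the following holds w.h.p. For every block, every mask that is $(\gamma,\eta)$-dense on it, and every noise with $|W|_2\le\lambda$ on it, Algorithm 1 returns $M$ with $|M-Y|_2\le\varepsilon$. The running time is $n^{O(1/\delta)}$, with an exponent depending only on $\delta$.*

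We first explain why the algorithm fits the revealed entries, and then why the fit extends to the hidden ones.

**Search step.** Progress is possible whenever the residual has constant correlation with the data. The pair that is found need not resemble a true atom.

**Lemma 3.** *For every $\lambda\in(0,1)$ there are $L_1$ and a deterministic routine with running time $n^{O(1/\delta)}$ such that the following holds w.h.p. On every block, the routine finds a useful pair for every $R$ with $|R|_2\le1/\lambda$ and $\langle R,Y\rangle\ge\lambda^2$.*

**Extension step.** Call $M$ *$L$-simple* if $M=BZ/\sqrt k$, where $B$ has entries in $[-1,1]$, and $Z$ has entries in $\{0,\pm1\}$, at most $Lm$ rows, and at most $LN$ nonzeros per row. Both factors may depend on $A$ and $X$ in any way. The following lemma is the core of the paper.

**Lemma 4 (Stein identity).** *For every $L\ge1$ and integer $r\ge2$ there is $d$ such that the following holds w.h.p. For every block and every $L$-simple $M$, there is a matrix $\tau$ with at most $d$ distinct columns such that $D=Y-M$ satisfies*
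$$\left|\operatorname{av}\!\left[\varphi(\tau)\left(Y\,\frac{\sin(\xi D)}{\xi}-\tau\cos(\xi D)\right)\right]\right|\le\frac1r\tag{1}$$
*for all $\xi\in\{1/r,1,2,\dots,r-1\}$ and all functions with $|\varphi(x)|\le1/\max(1,|x|)$.*

Lemmas 3 and 4 are proved in Appendix A. The next lemma uses (1) to control the hidden entries. The accuracy it requires on the mask does not depend on $L$. This matters because a more accurate fit needs more atoms.

**Lemma 5.** *On the event of Lemmas 1 and 4, suppose that the mask is $(\gamma,\frac1{rd})$-dense, that $M$ is $L$-simple, and that $|\Omega\circ D|_2\le r^{-2}$. Then*
$$|\langle Y,D\rangle|\le C\,(1+|D|_2^2)\,(\log r/r)^{1/4}.$$

*Proof.* Put $f=\min(|\tau|,1)$. Taking $\varphi(x)=\operatorname{sgn}(x)/\max(1,|x|)$ in (1) gives
$$|\operatorname{av}[f\cos(aD)]|\le C/a+1/r\qquad(1\le a<r).$$
The normalized Fejér kernel
$$\mathsf F(x)=\Big|\frac1r\sum_{a=0}^{r-1}e^{\mathrm iax}\Big|^2=\frac1r+\frac2r\sum_{a=1}^{r-1}\Big(1-\frac ar\Big)\cos(ax)$$
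is nonnegative and satisfies $\mathsf F(x)\ge1-r|x|$. Hence
$$\operatorname{av}[\Omega f]\le\operatorname{av}[f\,\mathsf F(D)]+r|\Omega\circ D|_2\le C\log r/r.$$
Each level set $\{f>u\}$ is a disjoint union of at most $d$ rectangles. Integrating the density condition over $u\in[0,1]$ gives $\operatorname{av}[\Omega f]\ge\gamma\operatorname{av}[f]-1/r$. Therefore $\operatorname{av}[f]\le C\log r/r$.

Now use (1) with $\varphi(x)=\mathbf 1_{|x|\le1}$ and $\xi=1/r$:
$$\big|\operatorname{av}[\mathbf 1_{|\tau|\le1}\,Y\,r\sin(D/r)]\big|\le\operatorname{av}[f]+1/r.$$
We have $|x-r\sin(x/r)|\le2r^{-1/2}|x|^{3/2}$. By Hölder's inequality, replacing $r\sin(D/r)$ by $D$ costs at most $2r^{-1/2}|Y|_4|D|_2^{3/2}$. The entries with $|\tau|>1$ form a fraction at most $\operatorname{av}[f]$, so they contribute at most $|Y|_4|D|_2\operatorname{av}[f]^{1/4}$ to $|\langle Y,D\rangle|$. Adding the three bounds proves the lemma. ∎

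*Proof of Theorem 4.* Fix a large $r$, and put $\lambda=cr^{-4}$ with $c$ small. A useful pair has $|bz^T/\sqrt k|_2^2\le L_1/m$. Expanding the quadratic $\Phi$ shows that step 3 decreases it by at least
$$\frac{2}{2L_1^2}\cdot\frac1{L_1m}-\frac{2}{4L_1^4}\cdot\frac{L_1}m=\frac1{2L_1^3m}.$$
Step 4 does not increase it. Since $\Phi(0)\le C$, there are at most $CL_1^3m$ iterations. The output is therefore $L$-simple with $L=CL_1^3$.

Throughout, $|R|_2\le2\sqrt{\Phi(0)}\le1/\lambda$. So Lemma 3 gives $\langle R,Y\rangle<\lambda^2$ at termination. Optimality in step 4 gives $\langle R,M\rangle\ge0$. With $D=Y-M$, we obtain
$$\lambda^2\ge\langle R,D\rangle=|\Omega\circ D|_2^2+\langle W,\Omega\circ D\rangle+\lambda|D|_2^2-\lambda\langle Y,D\rangle,$$
and hence
$$\tfrac12|\Omega\circ D|_2^2+\lambda|D|_2^2\le2\lambda^2+\lambda\langle Y,D\rangle.\tag{2}$$
By Cauchy–Schwarz, (2) first gives $|D|_2\le C$, and then $|\Omega\circ D|_2^2\le C\lambda\le r^{-4}$.

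Take $d=d(L,r)$ from Lemma 4 and set $\eta=1/(rd)$. Lemma 5 and (2) yield $|D|_2^2\le2\lambda+C(\log r/r)^{1/4}$. This is at most $\varepsilon^2$ when $r$ is large. ∎

**Remark.** Theorem 4 cannot be derived from incoherence and flatness of the atoms alone. Let the atoms be the characters of $\mathbb F_2^b$, and let the codes have random signs. Translating a code by $h\in\mathbb F_2^b$ multiplies its sample entrywise by the character $\chi_h$. For each sample, draw a uniform $h$ and reveal the coordinates where $\chi_h=1$. This mask is $(1/2,o(1))$-dense w.h.p., yet the hidden part of each sample is equally likely to have either global sign.

## 4 A Dictionary Recovery Algorithm

The errors in a completed block are small, but the adversary may influence them. Our next algorithm extracts the atoms under arbitrary errors of this size. It has a small parameter $\beta$, and it uses $t=\lceil2/\delta\rceil$ and a constant $C_1$ fixed in Appendix B.

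> **Algorithm 2: Atoms from a completed block**
>
> 1. Set $M'=\operatorname{clip}(M,C_1\sqrt{|T|})$ and $G=\frac k{|J|}M'^TM'$.
> 2. Form a signed graph $\Gamma$ on $T$. For $s\ne v$, put $\Gamma_{sv}=\operatorname{sgn}G_{sv}$ if $|G_{sv}|\ge1/(2\Lambda^2)$. All other entries are zero. Delete all edges at vertices of degree above $3kN$.
> 3. For each $(s_1,\dots,s_t)\in T^t$, form a candidate $z$. Put $z_v=\Gamma_{s_1v}$ if $v$ is adjacent to all of $s_1,\dots,s_t$, and $z_v=0$ otherwise.
> 4. Scan the candidates. Accept $z$ if $\|z\|^2\le(1+\beta)N$ and at least $(1-\beta)N^2$ unclaimed ordered pairs satisfy $\Gamma_{sv}=z_sz_v\ne0$. An accepted candidate claims all those pairs.
> 5. Take the accepted candidates as the rows of $\widehat Z$, dropping rows or adding zero rows to obtain exactly $m$. Output $M'\widehat Z^T$ with its nonzero columns rescaled to length $\sqrt{|J|}$.

**Theorem 5.** *For each fixed $\beta\in(0,c)$, the following holds w.h.p. On every block and for every $M$ with $|M-Y|_2\le\beta^4$, Algorithm 2 returns $\widehat A$ with $\min_P\|\widehat A-A_JP\|_F^2\le C\beta nm$.*

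The proof is in Appendix B. Theorems 4 and 5 already recover the whole dictionary, with a single permutation, from any mask that is $(\gamma,o(1))$-dense on $[n]\times[p]$. For example, suppose that entries are revealed independently given the data, each with an arbitrary data-dependent probability of at least $\gamma$. Hoeffding's inequality and a union bound over the $2^{n+p}$ rectangles show that such a mask is dense w.h.p. This includes the sampling model of [16].

For a general mask we use a deterministic decomposition.

**Lemma 6.** *For all $\eta>0$ and $0<\gamma<\rho/2$ there is $\alpha>0$ with the following property. Given a mask with at least $\rho n$ ones per column, one can find in polynomial time a collection of blocks $(J,T)$ such that:*

- *the sets $T$ are disjoint and cover all but $\gamma p$ samples;*
- *each block has $|J|\ge(\rho-\gamma)n$, and the mask is $(\gamma,\eta)$-dense on it;*
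- *each row outside $J$ is revealed in less than a $\gamma$ fraction of $T$.*

*Proof.* Put $\eta_0=\gamma\eta$. For $T\subseteq[p]$, let $\Omega^{(T)}$ consist of the columns in $T$, and let $w_T$ be their mean. Call $T$ irregular if $\|\Omega^{(T)}-w_T\mathbf 1^T\|>\eta_0\sqrt{n|T|}$.

For an irregular $T$, take a top left singular vector $u$ of this matrix and put $f_s=u^T(\Omega_{\bullet s}-w_T)/\sqrt n$. Then $|f_s|\le1$ and the mean of $f_s^2$ exceeds $\eta_0^2$, so the mean of $|f_s|$ does too. Split $T$ into $T^+$ and $T^-$ by the sign of $f_s$. The energy $\frac1{np}\sum_T|T|\|w_T\|^2\le1$ of a partition increases by
$$\frac1{np}\sum_\pm|T^\pm|\,\|w_{T^\pm}-w_T\|^2\ge\frac{|T|}p\,\eta_0^4.$$

Start from the trivial partition. While the irregular parts contain more than $\gamma p/2$ samples, split all of them. There are at most $\ell=2/(\gamma\eta_0^4)$ rounds, and so at most $2^\ell$ parts. Put $\alpha=2^{-\ell}\gamma/2$. Discard the irregular parts and the parts smaller than $\alpha p$.

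For each remaining part let $J=\{j:(w_T)_j\ge\gamma\}$. Then $\rho n\le|J|+\gamma n$. By regularity, each $J'\times T'\subseteq J\times T$ contains at least $\gamma|J'||T'|-\eta_0n|T|$ ones. Since $\eta_0n\le\eta|J|$, the mask is dense on the block. ∎

> **Algorithm 3: Learning from an arbitrary mask**
>
> 1. Compute the blocks of Lemma 6. While some block has more than $\gamma n$ rows not covered by previously selected blocks, select it.
> 2. Run Algorithms 1 and 2 on each selected block $(J^a,T^a)$, obtaining $\widehat A^a$.
> 3. Join $a$ and $b$ if $|J^a\cap J^b|\ge\gamma n$, and choose a rooted spanning forest. For a child $b$ of $a$, find the signed permutation $Q_b$ that minimizes $\|\widehat A^a_{J}-\widehat A^b_{J}Q_b\|_F$, where $J=J^a\cap J^b$. This is an assignment problem.
> 4. Put $\widetilde Q=I$ at each root and $\widetilde Q_b=Q_b\widetilde Q_a$ at each child. Copy each covered row from $\widehat A^b\widetilde Q_b$, where $b$ is the first selected block containing it. Assign the row to the group of that block's tree. Set uncovered rows to zero and add them to any group.

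**Theorem 6 (Main theorem).** *For all $\rho,\varepsilon\in(0,1]$ there are $\lambda_0>0$ and a choice of parameters for Algorithm 3 such that the following holds w.h.p. over $(A,X)$. For every mask with at least $\rho n$ ones in each column, and every noise with $\max_s\|W_{\bullet s}\|\le\lambda_0\sqrt n$, the algorithm returns $(\widehat A,\mathcal G)$ with*
$$|\mathcal G|\le\lfloor1/\rho\rfloor\qquad\text{and}\qquad\operatorname{err}(\widehat A,\mathcal G)\le\varepsilon.$$
*The running time is $n^{O(1/\delta)}$, with an exponent depending only on $\delta$.*

*Proof.* Choose the parameters in this order: $\gamma$ small in terms of $\rho,\varepsilon$; $\beta$ small in terms of $\gamma,\varepsilon$; $\lambda,\eta$ from Theorem 4 with accuracy $\beta^4$; and $\alpha$ from Lemma 6. Put $\lambda_0=\lambda\sqrt\gamma$. Theorems 4 and 5 give signed permutations $P_a$ with
$$\|\widehat A^a-A_{J^a}P_a\|_F^2\le C\beta nm.$$

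*Number of groups.* Put $g=\lfloor1/\rho\rfloor+1$. If there were $g$ trees, their roots would cover at least $\big(g(\rho-\gamma)-\binom g2\gamma\big)n$ rows. This exceeds $n$ for small $\gamma$.

*Alignment.* Apply Lemma 1(e) to the matrices $Q=(P-P')(P-P')^T$. They number $e^{O(m\log m)}$ and have Frobenius norm at most $4\sqrt m$. Uniformly over $J\subseteq[n]$ and signed permutations $P,P'$, we get
$$\|A_J(P-P')\|_F^2=|J|\,\|P-P'\|_F^2+o(nm).\tag{3}$$
Comparing $Q_b$ with $P_b^{-1}P_a$ in step 3 gives $\|A_J(P_a-P_bQ_b)\|_F^2\le C\beta nm$. By (3), $\|P_a-P_bQ_b\|_F^2\le C\beta m$.

At most $1/\gamma$ blocks are selected. Summing along a path to the root therefore gives $\|P_b\widetilde Q_b-P_{\rm root}\|_F^2\le C\beta m$. Since $\|A\|\le C\sqrt n$, the covered rows contribute at most $C\beta$ to the error.

*Uncovered rows.* In each block of Lemma 6, at most $\gamma n$ rows of $J$ are uncovered, and the rows outside $J$ have frequency below $\gamma$. Including the discarded samples, we get $\sum_{j\text{ uncovered}}\pi_j\le3\gamma n$. These rows contribute at most $3\gamma\|A\|^2/m$, which is below $\varepsilon/2$ for small $\gamma$. Finally, choose $\beta$ so that $C\beta\le\varepsilon/2$. ∎

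## 5 Lower Bounds

Both bounds hold without noise and for procedures of unlimited running time.

**Theorem 7.** *Let the nonzero entries of $X$ be independent uniform signs.*

1. *Fix an integer $g\ge2$, and let $g$ divide $n$. There is a fixed mask with $n/g$ ones per column on which every procedure that outputs fewer than $g$ groups has error at least $1/(32g^3)$ with probability at least $1/2-o(1)$.*
2. *Fix $\rho\in(0,1)$. There is an adversary that w.h.p. reveals at least a $\rho$ fraction of every row and column, and against which every procedure that outputs at most $1/\rho$ groups has error at least $c_\rho/k$ w.h.p. Here $c_\rho>0$ depends only on $\rho$ and $\Lambda$.*

*Proof.* For part 1, split the rows into equal sets $J^1,\dots,J^g$, and let the samples reveal these sets in cyclic order. Then $\pi_j\ge1/(2g)$. Define $A'$ by $A'_{J^a}=A_{J^a}\Pi_a$, where the $\Pi_a$ are independent uniform permutation matrices. The laws of the dictionary and of each code are permutation invariant, and each sample involves only one $J^a$. So $(A,\text{data})$ and $(A',\text{data})$ have the same law. It suffices to show that w.h.p. no output is good for both $A$ and $A'$.

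Suppose that an output has error at most $\varepsilon$ for both. Each $J^a$ has at least $n/g^2$ rows in a single output group, and two indices $a\ne b$ use the same group. Let $P$ and $P'$ be the optimal signed permutations of that group for $A$ and $A'$. By (3),
$$\|P-\Pi_aP'\|_F^2\le8g^3\varepsilon m+o(m),$$
and likewise for $b$. Thus $\|\Pi_a-\Pi_b\|_F^2\le32g^3\varepsilon m+o(m)$. The left side is $(2-o(1))m$ w.h.p., which rules out $\varepsilon=1/(32g^3)$.

For part 2, draw independent uniform sets $I_j\subseteq[m]$ of size $\lfloor(1-\rho)m/(2k)\rfloor$. Erase entry $(j,s)$ whenever sample $s$ uses an atom of $I_j$. Each entry is erased with probability at most $(1-\rho)/2$. Erasures are independent within a column given $X$, and within row $j$ given $I_j$. Hoeffding's inequality gives the claimed frequencies.

Given the sets $I_j$, the $h=\Theta(nm/k)$ entries $A_{ji}$ with $i\in I_j$ are independent of the observations. By symmetry, every real $a$ satisfies
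$$\mathbb E\min\{1,(A_{11}-a)^2\}\ge\tfrac12\mathbb E\min\{1,A_{11}^2\}\ge c.$$
For a fixed output and fixed signed permutations, the squared error on these entries is therefore at least $ch/2$, except with probability $e^{-c^2h/2}$. Since $h\gg m\log m$, a union bound over the at most $(2^mm!)^{1/\rho}$ choices of permutations finishes the proof. ∎

Part 1, with $g=\lfloor1/\rho\rfloor$, shows that Theorem 6 uses the optimal number of groups. Part 2 shows that exact recovery is impossible and that vanishing error requires $k\to\infty$. We leave open whether error $O(1/k)$ can be attained in polynomial time.

## A Analysis of Algorithm 1

### A.1 Analysis of the search step

*Proof of Lemma 3.* The positive constants $H,K_a,\kappa_a$ below depend only on $\lambda,\gamma,\delta,\Lambda$. We use the theorem of Alon and Naor [2]: given a real matrix $V$, a deterministic polynomial-time algorithm finds sign vectors $b,z$ for which $b^TVz$ is at least an absolute constant times its maximum.

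The routine computes $R'=\operatorname{clip}(R,K_1\sqrt{|T|})$ and $G=\frac k{|J|}R'^TR'$. It joins distinct samples $s,v$ when $|G_{sv}|\ge\kappa_1$, and deletes all edges at vertices of degree above $K_2kN$. It then considers the common neighborhood $U$ of every $t$-tuple of samples. If $|U|\le L_1N$, it runs the Alon–Naor algorithm on the columns of $R$ in $U$, extends $z$ by zeros, and tests whether the pair is useful.

**Correlated occurrences.** By Lemma 2(vi), we can fix $H$ so that $\langle R,\bar A\bar X/\sqrt k\rangle\ge\lambda^2/2$. Put
$$\omega_{is}=\sqrt k\,\bar X_{is}\,\bar A_{\bullet i}^TR_{\bullet s}/|J|.$$
At most $mN$ of these numbers are nonzero, and their sum is $mN\langle R,\bar A\bar X/\sqrt k\rangle$. Let $X^+$ keep only the entries of $\bar X$ with $\omega_{is}\ge\lambda^2/4$, and let $T_i^+$ be the support of its row $i$. Then $\langle R,\bar AX^+/\sqrt k\rangle\ge\lambda^2/4$.

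The rank of $R-R'$ is at most $n/(\lambda K_1)^2$. Hölder's inequality for Schatten norms and Lemma 2(ii) give
$$|\langle R-R',\bar AX^+/\sqrt k\rangle|\le\frac{\operatorname{rank}(R-R')^{1/4}\,\|R\|_F\,\|\bar A\|\,\|X^+\|_{(4)}}{\sqrt k\,|J||T|}\le\frac C{\lambda^{3/2}K_1^{1/2}}.$$
Fix $K_1$ so that this is at most $\lambda^2/8$. Then $\langle R',\bar AX^+/\sqrt k\rangle\ge\lambda^2/8$. Cauchy–Schwarz and $\|\bar A\|_F^2\le Cnm$ yield
$$\sum_i\sum_{s,v}X^+_{is}X^+_{iv}G_{sv}=\frac k{|J|}\|R'X^{+T}\|_F^2\ge c\lambda^4mN^2.\tag{4}$$
On the other hand,
$$\|G\|_F^2\le\frac{k^2}{|J|^2}\|R'\|^2\|R'\|_F^2\le K_3mN^2.\tag{5}$$

**The graph is dense on the sets $T_i^+$.** The terms of (4) with $s=v$ total at most $\Lambda^2k\operatorname{tr}G=O(k^2|T|)=o(mN^2)$. The terms with $|G_{sv}|<\kappa_1$ total at most $4\Lambda^2\kappa_1mN^2$. For small $\kappa_1$, the remaining terms therefore sum to at least half the right side of (4).

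A pair $s\ne v$ occurs for at most $C_0$ atoms. By Cauchy–Schwarz and (5), before the deletion step there are at least $2\kappa_2mN^2$ triples $(i,s,v)$ with $s,v\in T_i^+$ adjacent.

By (5) again, at most $K_3|T|/(\kappa_1^2K_2)$ vertices have degree above $K_2kN$. Each vertex lies in at most $4kN$ triples. For large $K_2$, at least $\kappa_2mN^2$ triples survive the deletion.

**A good common neighborhood.** Choose a typical atom $i$ uniformly, and then choose $s_1,\dots,s_t$ independently and uniformly from $T_i$. Let $U$ be their common neighborhood. Given $i$, a vertex $v$ with neighborhood $\mathcal N(v)$ lies in $U$ with probability $(|T_i\cap\mathcal N(v)|/|T_i|)^t$. Lemma 2(v) gives
$$\mathbb E|U|\le\frac2m|T|(CK_2k+1)\le K_4N.$$
Jensen's inequality over the at most $mN$ pairs $(i,v)$ with $v\in T_i^+$ gives
$$\mathbb E|U\cap T_i^+|\ge(\kappa_2/2)^tN=:\kappa_3N.$$
Since $|U\cap T_i^+|\le2N$, this quantity is at least $\kappa_3N/2$ with probability at least $\kappa_3/4$. By Markov's inequality, some such outcome also has $|U|\le8K_4N/\kappa_3$.

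For this outcome, put $z_s=\operatorname{sgn}X^+_{is}$ on $U$ and $z_s=0$ elsewhere. The definition of $X^+$ gives
$$H\|Rz\|_1\ge\bar A_{\bullet i}^TRz\ge\frac{\lambda^2|J|}{4\Lambda\sqrt k}\cdot\frac{\kappa_3N}2.$$
A bilinear form on a product of cubes attains its maximum at sign vectors. The Alon–Naor algorithm on $U$ therefore finds a pair with $\langle R,bz^T/\sqrt k\rangle\ge\kappa_4N/(k|T|)=\kappa_4/m$. Take $L_1=\max\{1,8K_4/\kappa_3,1/\kappa_4\}$. ∎

### A.2 The Stein identity

*Proof of Lemma 4.* Condition on an $X$ that satisfies Lemma 1(a)–(c). Consider a block and an $L$-simple matrix $M=BZ/\sqrt k$. For a frequency $\xi$ in the lemma, put $\psi(x)=\sin(\xi x)/\xi$. Then $|\psi|\le r$, $|\psi'|\le1$ and $|\psi''|\le r$. We must bound
$$\operatorname{av}\big[\varphi(\tau)\,(Y\psi(D)-\tau\psi'(D))\big].\tag{6}$$

We split (6) into seven errors, each at most $\zeta=1/(7r)$. The constants are chosen in the order $H,K,H',\beta,\sigma,\theta,d$. Each depends only on the earlier ones and on $r,L,\gamma,\delta,\Lambda$. The matrix $\tau$ will not depend on $\xi$ or $\varphi$.

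**Step 1: trimming.** The matrix $Z$ has at most $L^2k|T|$ nonzeros. Let $\bar Z$ be obtained by zeroing the columns with more than $Hk$ nonzeros. These form a fraction at most $L^2/H$ of the columns. Put
$$\bar D=\frac{\bar A\bar X-B\bar Z}{\sqrt k}=\frac{\widetilde BV}{\sqrt k},\qquad\widetilde B=[\bar A,\,-B],\qquad V=\begin{bmatrix}\bar X\\ \bar Z\end{bmatrix}.$$
On the other columns, $D-\bar D=Y-\bar A\bar X/\sqrt k$. Both $\varphi(\tau)$ and $\tau\varphi(\tau)$ are bounded by 1. So, whatever $\tau$ is, replacing $D$ by $\bar D$ changes (6) by at most $Cr(1/H+L/\sqrt H)+o(1)$.

Fix $H$ so that this first error is below $\zeta$ and so that $r|Y-\bar A\bar X/\sqrt k|_2<\zeta/2$. There is then a constant $K$ with the following properties. The entries of $\widetilde B$ and $V$ are bounded by $K$. The matrix $V$ has at most $Km$ rows, at most $KN$ nonzeros per row, and at most $Kk$ nonzeros per column.

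**Step 2: links.** Let $U_l$ be the support of row $l$ of $V$, and put $\theta_{il}=|T_i\cap U_l|/N$. Say that $i$ and $l$ are *linked*, written $i\sim l$, if $\theta_{il}\ge\theta$. Lemma 2(iii) and (iv) give, for each $l$,
$$\sum_{i:\,i\sim l}\theta_{il}\le2C_0K,\qquad\sum_{i:\,i\not\sim l}\theta_{il}^2\le4C_0K\theta.\tag{7}$$

Let $I$ be the set of typical atoms with $\sum_{l:\,l\sim i}\theta_{il}\le H'$. By (7), at most $2C_0K^2m/H'$ typical atoms lie outside $I$. This bound does not involve $\theta$.

Let $X^I$ be $X$ with the rows outside $I$ set to zero, and put $\bar Y=\bar AX^I/\sqrt k$. Since $\|\bar A\|\le C\sqrt n$, we have $|\bar Y-\bar A\bar X/\sqrt k|_2^2\le CK^2/H'$. Fix $H'$ so that replacing $Y$ by $\bar Y$ in (6) costs at most $\zeta$. This is the second error. Each $i\in I$ has at most $\nu=\lceil H'/\theta\rceil$ links.

**Step 3: the leave-out expansion.** For $i\in I$ and $s\in T_i$, let $v_{is}$ be column $s$ of $V/\sqrt k$ with the entries linked to $i$ set to zero. Then $\|v_{is}\|^2\le K^3$, and
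$$\bar D_{js}=\widetilde B_{j\bullet}v_{is}+\frac{\Delta_{jsi}}{\sqrt k},\qquad\Delta_{jsi}=\sum_{l:\,l\sim i}\widetilde B_{jl}V_{ls},\qquad|\Delta_{jsi}|\le K^2\nu.$$
Taylor's theorem gives
$$\psi(\bar D_{js})=\psi(\widetilde B_{j\bullet}v_{is})+\psi'(\bar D_{js})\Delta_{jsi}/\sqrt k+O(1/k).$$
Multiply by $\bar A_{ji}X_{is}/\sqrt k$ and sum over the at most $k$ atoms of $I$ used by $s$. This gives
$$\bar Y_{js}\psi(\bar D_{js})-\tau^0_{js}\psi'(\bar D_{js})=\frac1{\sqrt k}\sum_i\bar A_{ji}X^I_{is}\,\psi(\widetilde B_{j\bullet}v_{is})+O(k^{-1/2}),\tag{8}$$
where
$$\tau^0_{js}=\frac1k\sum_i\bar A_{ji}X^I_{is}\Delta_{jsi}.$$
The remainder in (8) is the third error. It is below $\zeta$ because $k\to\infty$.

**Step 4: rounding $\tau^0$ to few columns.** In this step, give $\mathbb R^J$ the normalized inner product $\langle\cdot,\cdot\rangle$. Enumerating the links of each atom writes $\tau^0$ as a sum of $\nu$ matrices. Column $s$ of each has the form
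$$\frac1k\sum_iS_{is}c_{is}w_i,\qquad|c_{is}|\le K^2,\quad|w_i|_2\le K^2.$$
Here $w_i=\bar A_{\bullet i}\circ\widetilde B_{\bullet l}$ and $c_{is}=X^I_{is}V_{ls}$ for the link $l$ under consideration, and both are zero if there is no such link.

Fix one of these matrices. The operator $\frac1m\sum_iw_i\otimes w_i$ has trace at most $K^4$. Let $w_i'$ be the component of $w_i$ orthogonal to its top $d_0$ eigenvectors. In Hilbert–Schmidt norm,
$$\Big\|\frac1m\sum_iw_i'\otimes w_i'\Big\|_{\rm HS}\le K^4/\sqrt{d_0}.$$
By Cauchy–Schwarz,
$$\Big|\frac1k\sum_iS_{is}c_{is}w'_i\Big|_2^2\le\frac{K^4}{k^2}\sum_{i,i'}S_{is}S_{i's}|\langle w'_i,w'_{i'}\rangle|\le K^4\Big\|\frac1k\sum_iS_{is}\,w_i'\otimes w_i'\Big\|_{\rm HS}.\tag{9}$$
Write $S_{is}/k=1/m+(S_{is}-q)/k$. Lemma 1(a) gives
$$\sum_{s\in T}\Big\|\frac1k\sum_i(S_{is}-q)\,w_i'\otimes w_i'\Big\|_{\rm HS}^2\le\frac{6pq\,mK^8}{k^2}=\frac{6pK^8}{k}=o(|T|).$$
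So the left side of (9) has mean at most $K^8/\sqrt{d_0}+o(1)$ over $s\in T$.

For a large constant $d_0$, projecting the columns of $\tau^0$ onto a suitable subspace of dimension at most $\nu d_0$ therefore moves $\tau^0$ by at most $\zeta/2$ in $|\cdot|_2$. The projected columns have norm at most $\nu K^4$. Round them to a $\zeta/2$-net of that ball. The result is a matrix $\tau$ with $|\tau-\tau^0|_2\le\zeta$ and at most
$$d=\lceil(1+4\nu K^4/\zeta)^{\nu d_0}\rceil$$
distinct columns. Replacing the factor $\tau$ in front of $\psi'$ by $\tau^0$ is the fourth error.

**Step 5: the leave-out term takes few values.** It remains to bound the average of the sum in (8) against the weights $\phi=\varphi(\tau)$. This average is linear in $\phi$, and $\phi$ has at most $d$ distinct columns. It suffices to treat all $\phi\in\{\pm1\}^{J\times T}$ with at most $d$ distinct columns.

Call $(J,T,\bar Z,\phi,\xi)$ a *configuration*. The logarithm of the number of configurations is
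$$O(n+p+pk\log m)=o(nm).\tag{10}$$
Together with $X$, a configuration determines $V$, the links and $I$. It therefore determines maps $F_j$ from the cube $\{u:\|u\|_\infty\le K\}$ to $\mathbb R^m$, given by
$$F_j(u)_i=\frac1{|T|\sqrt k}\sum_{s\in T_i}\phi_{js}X_{is}\,\psi(u^Tv_{is})\qquad(i\in I)$$
and by $F_j(u)_i=0$ for $i\notin I$. The quantity to be bounded is
$$\frac1{|J|}\sum_{j\in J}\bar A_{j\bullet}F_j(u_j),\qquad u_j=\widetilde B_{j\bullet}^T.\tag{11}$$

The vectors $u_j$ may depend on $A$, and the cube is too large for a union bound. We show that its image under $F_j$ is small, because $F_j(u)$ can be estimated from a very noisy copy of $u$.

Let $y\sim\mathbb P_u=\mathcal N(u,\sigma^2\,\mathrm{Id})$, and put $\widehat\psi_v(y)=e^{\xi^2\sigma^2\|v\|^2/2}\psi(y^Tv)$. The Gaussian characteristic function gives $\mathbb E\widehat\psi_v=\psi(u^Tv)$. Writing $a=\xi^2\sigma^2v^Tv'$, it also gives
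$$\operatorname{Cov}(\widehat\psi_v,\widehat\psi_{v'})=\frac{(e^{a}-1)\cos(\xi u^T(v-v'))-(e^{-a}-1)\cos(\xi u^T(v+v'))}{2\xi^2}.$$
When $\|v\|^2,\|v'\|^2\le K^3$, this covariance is at most $\sigma^2e^{r^2\sigma^2K^3}|v^Tv'|$ in magnitude. Because the linked entries were removed,
$$\sum_{s,s'\in T_i}|v_{is}^Tv_{is'}|\le\frac{K^2N^2}k\sum_{l:\,l\not\sim i}\theta_{il}^2.$$

Define $\widehat F_j(y)$ by replacing $\psi(u^Tv_{is})$ with $\widehat\psi_{v_{is}}(y)$ in $F_j(u)$. Using (7) and $k|T|=mN$, we obtain
$$\mathbb E\|\widehat F_j(y)-F_j(u)\|^2\le\frac{4C_0\Lambda^2K^4\sigma^2e^{r^2\sigma^2K^3}\,\theta}{m}\le\frac{\beta^2}m.$$
The last inequality is our choice of $\theta$, given $\beta$ and $\sigma$.

Let $\mathcal U_j$ be a maximal subset of the cube whose images under $F_j$ are pairwise more than $4\beta/\sqrt m$ apart. The events
$$E_u=\{y:\|\widehat F_j(y)-F_j(u)\|\le2\beta/\sqrt m\},\qquad u\in\mathcal U_j,$$
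are disjoint, and $\mathbb P_u(E_u)\ge3/4$. Under $\mathbb P_0$, the likelihood ratio $d\mathbb P_u/d\mathbb P_0$ has second moment $e^{\|u\|^2/\sigma^2}\le e^{K^3m/\sigma^2}$. Cauchy–Schwarz gives $\mathbb P_0(E_u)\ge\frac9{16}e^{-K^3m/\sigma^2}$. Hence
$$|\mathcal U_j|\le2e^{K^3m/\sigma^2}.\tag{12}$$

We fix these sets as functions of $X$ and the configuration. By maximality, and since $\|\bar A_{j\bullet}\|\le C\sqrt n$, each $u_j$ in (11) can be replaced by a point of $\mathcal U_j$ at a total cost of at most $C\beta$. Choose $\beta=\zeta/C$. This is the fifth error.

**Step 6: the union bound.** For $u$ in the cube, define $f_j(u)\in[-r,r]^T$ by $f_j(u)_s=\phi_{js}\psi(u^TV_{\bullet s}/\sqrt k)$. Since $|\psi'|\le1$, restoring the linked entries changes coordinate $i\in I$ of $F_j(u)$ by at most
$$\frac{\Lambda K^2}{|T|k}\sum_{l:\,l\sim i}|T_i\cap U_l|\le\frac{\Lambda K^2H'}m.$$
Thus $F_j(u)$ is within $\Lambda K^2H'/\sqrt m$ of $X^If_j(u)/(|T|\sqrt k)$.

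Decompose $X^I=X'+X''$ as in Lemma 2(ii), and put
$$F_j'(u)=F_j(u)-\frac{X''f_j(u)}{|T|\sqrt k}.$$
Replacing $F_j$ by $F'_j$ in (11) costs at most $r|\bar AX''/\sqrt k|_2=o(1)$. This is the sixth error. Moreover,
$$\|F_j'(u)\|\le K'/\sqrt m,\qquad K'=Cr+\Lambda K^2H'.$$
The constant $K'$ does not depend on $\sigma$ or $\theta$.

Now fix a configuration and points $u_j\in\mathcal U_j$. The sum $\frac1{|J|}\sum_j\bar A_{j\bullet}F'_j(u_j)$ is a fixed linear form in independent, centered, sub-Gaussian variables. Its coefficient vector has norm at most $K'/\sqrt{|J|m}$. It exceeds $\zeta$ in magnitude with probability at most $2\exp(-c\zeta^2nm/K'^2)$.

By (10) and (12), there are at most $\exp(2K^3nm/\sigma^2)$ such forms. Choose $\sigma$ so that $2K^3/\sigma^2\le c\zeta^2/(2K'^2)$. Then w.h.p. all of them are at most $\zeta$ in magnitude. This is the seventh error, and (1) follows simultaneously for all blocks and all $L$-simple matrices. ∎

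## B Analysis of Algorithm 2

We prove Theorem 5. Let $Z^*=\operatorname{sgn}X$, with rows $z_i^*$. Pairs of samples are ordered unless stated otherwise.

### B.1 Accuracy of the graph

Put $\omega=(n|T|^2)^{1/4}$. By Lemmas 1(d) and 2(ii), $YY^T$ is the sum of a symmetric matrix of spectral norm at most $C_1^2|T|$ and a matrix of Frobenius norm $o(\omega^2)$. This defines $C_1$, and it shows that $\|Y\|_{(4)}\le C\omega$.

By the Hoffman–Wielandt inequality, the singular values of $Y$ satisfy $\sum_a(\sigma_a^2-C_1^2|T|)_+^2=o(\omega^4)$. So $Y'=\operatorname{clip}(Y,C_1\sqrt{|T|})$ satisfies $\|Y-Y'\|_{(4)}=o(\omega)$. Also $\|M'-Y'\|\le2C_1\sqrt{|T|}$ and $\|M'-Y'\|_F\le\beta^4\sqrt{n|T|}$. With $G^*=\frac k{|J|}Y^TY$, it follows that
$$\|M'-Y\|_{(4)}\le C\beta^2\omega,\qquad\|G-G^*\|_F^2\le C\beta^4mN^2.\tag{13}$$

Call a pair $s\ne v$ *deviant* if $|G^*_{sv}-x_s^Tx_v|>1/(8\Lambda^2)$. We claim that only $o(mN^2)$ pairs are deviant, even though $J$ may depend on $A$.

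Put $h=\lceil k^2m^{\delta/2}+\sqrt k\,pq\rceil$. Then $k^2+pq=o(h)$, $h=o(kN)$, and $h\log p=o(n)$. Apply Lemma 1(e) to all matrices $Q=\sum_{a=1}^h\pm x_{s_a}x_{v_a}^T$. There are at most $(2p^2)^h\le e^n$ of them.

Suppose that there are $h$ vertex-disjoint deviant pairs. Choosing the signs of their deviations gives
$$\frac{h|J|}{8\Lambda^2}\le\sum_{j\in J}(A_{j\bullet}QA_{j\bullet}^T-\operatorname{tr}Q)\le Cn\|Q\|_F.$$
On the other hand, with $U=\{s_1,\dots,s_h\}$, Lemma 1(a) and (b) give
$$\|Q\|_F^2\le\Lambda^4\big(hk^2+C_0\|S\mathbf 1_U\|^2\big)\le C\big(hk^2+h^2k^2/m+hpq\big)=o(h^2).$$
This is a contradiction. A maximal matching of deviant pairs therefore has fewer than $2h$ vertices, and every deviant pair meets it. So there are at most $4h|T|=o(mN^2)$ deviant pairs.

Call a pair $s\ne v$ *clean* in either of two cases:

- the samples share no atom, and $\Gamma_{sv}=0$;
- they share exactly one atom $i$, which is typical, and $\Gamma_{sv}=z^*_{is}z^*_{iv}$.

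All other pairs, including diagonal ones, are *dirty*. By (13), the bound on deviant pairs, and Lemma 2(i) and (ii), there are at most $C\beta^4mN^2$ dirty pairs before the deletion in step 2.

A vertex has at most $2kN$ clean edges, so one of degree above $3kN$ has at least $kN$ dirty edges. The deletion thus multiplies the number of dirty pairs by at most five. By Lemma 1(b), the number of dirty pairs inside $T_i$, summed over $i$, is also at most $C\beta^4mN^2$.

### B.2 Most atoms have a good candidate

Fix a typical $i$. Draw $s_1,\dots,s_t$ independently and uniformly from $T_i$, and let $z$ be the resulting candidate. Put $e_i=\mathbb E\|z-z^*_{is_1}z_i^*\|^2$.

A coordinate $v\in T_i$ is correct unless some pair $(s_a,v)$ is dirty. These coordinates contribute at most $C\beta^4mN$ to $\sum_ie_i$.

For the other coordinates, let $U_v$ be the set of neighbors of $v$ along dirty edges, so $|U_v|\le3kN$. If $v\notin T_i$, Lemma 1(b) shows that $v$ has at most $C_0k+|T_i\cap U_v|$ neighbors in $T_i$. By Lemma 2(v), these coordinates contribute at most
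$$\sum_v\big(C|U_v|/N+1\big)\le C\beta^4mN+mN/k.$$

Hence $\sum_ie_i\le C\beta^4mN$. Call a typical atom *findable* if $T_i$ contains at most $\beta^2N^2$ dirty pairs and some candidate has $\min_\pm\|z\pm z_i^*\|^2\le\beta^2N$. By Markov's inequality, all but $C\beta^2m$ atoms are findable.

### B.3 The selection step

Call an accepted candidate *false* if it claims more than $\beta N^2$ dirty pairs, and *genuine* otherwise. Each pair is claimed at most once, so there are at most $C\beta^3m$ false candidates.

Let $z$ be genuine, with support $U$, and put $n_i=|T_i\cap U|$. It claims at least $(1-2\beta)N^2$ clean edges, so $\sum_{i\text{ typical}}n_i^2\ge(1-2\beta)N^2$. By Lemma 2(iv), the atoms with $n_i\le\beta N$ contribute at most $C\beta N^2$ to this sum. By Lemma 2(iii), there are $O(1)$ other atoms. By Lemma 1(b), their counts $n_i$ add up to at most $|U|+O(1)$.

Some typical $i$ therefore has $n_i\ge(1-C\beta)N$. We say that $z$ *matches* $i$. Then $|U\triangle T_i|\le C\beta N$, and $z$ claims at least $(1-C\beta)N^2$ clean pairs inside $T_i$. On those pairs $z_sz_v=z^*_{is}z^*_{iv}$. It follows that $(\sum_sz_sz^*_{is})^2\ge(1-C\beta)N^2$, and so
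$$\min_\pm\|z\pm z_i^*\|^2\le C\beta N.$$
No two candidates match the same atom, since each would claim more than half of its pairs.

A genuine candidate claims few pairs belonging to other atoms. Indeed, Lemma 2(iv) applied to $U\setminus T_i$, together with Lemma 1(b), gives
$$\sum_{i'\ne i}n_{i'}^2\le2\sum_{i'}|T_{i'}\cap(U\setminus T_i)|^2+2C_0k|T_i|\le C\beta^2N^2.$$
A false candidate claims at most $2N^2$ pairs, each lying in at most $C_0$ of the sets $T_i$. Summed over all unmatched atoms, at most $C\beta^2mN^2$ pairs are therefore claimed.

Now let $i$ be findable and unmatched. Its good candidate passes the size test and agrees with $\Gamma$ on at least $(1-C\beta^2)N^2$ edges inside $T_i$. Its support contains at most $C\beta^2N^2$ dirty pairs. Had it been accepted, it would have been genuine and matched $i$. So it was rejected, which means that at least $\beta N^2/2$ pairs inside $T_i$ had already been claimed.

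There are thus at most $C\beta m$ findable unmatched atoms. Step 5 drops at most $C\beta^3m$ rows. Using Lemma 2(i) for the atypical atoms, we conclude that after a signed permutation of the rows,
$$\|\widehat Z-Z^*\|_F^2\le C\beta mN.\tag{14}$$

### B.4 From supports to atoms

Put $\widetilde A=\frac{\sqrt k}NM'\widehat Z^T$. By (13), (14) and Lemma 2(ii),
$$\Big\|\widetilde A-\frac{\sqrt k}NYZ^{*T}\Big\|_F\le\frac{\sqrt k}N\Big(\|M'\|\,\|\widehat Z-Z^*\|_F+\|M'-Y\|_{(4)}\|Z^*\|_{(4)}\Big)\le C\sqrt\beta\,m.$$
Also $\frac{\sqrt k}NYZ^{*T}=A_JXZ^{*T}/N$. By Lemma 2(ii), this is within $o(m)$ of $A_J\operatorname{diag}(\mu)$ in Frobenius norm. Here $\mu_i=\frac1N\sum_{s\in T}|X_{is}|\ge1/(2\Lambda)$ for typical $i$, and $\mu_i=0$ otherwise.

Lemma 1(e), applied to the diagonal sign matrices, gives
$$\sum_i\big|\|(A_J)_{\bullet i}\|^2-|J|\big|\le Cn\sqrt m=o(nm).$$
So all but $o(m)$ columns of $A_J$ have length at least $\sqrt{|J|}/2$. Rescaling all its columns to length $\sqrt{|J|}$ changes $A_J$ by $o(nm)$ in squared Frobenius norm.

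For each typical atom whose column has length at least $\sqrt{|J|}/2$, apply
$$\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|\le\frac{2\|u-v\|}{\|v\|}$$
with $u=\widetilde A_{\bullet i}$ and $v=\mu_i(A_J)_{\bullet i}$. The inequality remains valid when $u=0$ if we read $u/\|u\|$ as $0$. The other $o(m)$ columns contribute $o(nm)$ to the squared error. Altogether $\|\widehat A-A_J\|_F^2\le C\beta nm$, after the signed permutation in (14). ∎

## C Concentration Bounds

### C.1 Proof of Lemma 1

(a) The centered columns $S_{\bullet s}-q\mathbf 1$ are independent and have squared norm at most $k$. Their covariance has norm $q(1-q)m/(m-1)\le q$. The matrix Chernoff inequality [21] concerns independent positive semidefinite $m\times m$ matrices of norm at most $k$ whose expected sum has norm at most $\mu$. It states that the sum has norm above $6\mu$ with probability at most $m(e/6)^{6\mu/k}$. Apply it to the outer products of the centered columns, with $\mu=pq\ge km^\delta$.

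(b) Any $h$ specified entries of $S$ all equal one with probability at most $q^h$. Two given atoms share $h$ samples with probability at most $(pq^2)^h$. Two given samples share $h$ atoms with probability at most $(mq^2)^h$. Since $mq^2\le pq^2\le2m^{-3\delta}$, a union bound proves (b) for large $C_0$.

(c) Take $C_0$ to be an integer, and put $h=C_0(a+b)$. A given $a\times b$ submatrix has at least $h$ ones with probability at most
$$(eabq/h)^h\le(eaq)^h\le(em^{-\delta})^h.$$
There are at most $p^{a+b}$ such submatrices. For $C_0\ge4/\delta$, the sum over $a,b\ge1$ is $o(1)$.

(d) By symmetry, the entries of $\bar A$ are centered. An $n\times m$ matrix with independent centered entries of sub-Gaussian norm at most $\Lambda$ has norm at most $C(\sqrt n+\sqrt m)$ w.h.p. [22, Theorem 4.4.5]. The bound on $\sum A_{ji}^4$ follows from Chebyshev's inequality.

Given $X$, the entries in a column of $Y$ are independent and have bounded sub-Gaussian norm. The centered sum of their fourth powers therefore has eighth moment $O(n^4)$, and exceeds $n$ with probability $O(n^{-4})$. Take a union bound over the $p$ columns.

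(e) Put $\chi_j=|A_{j\bullet}QA_{j\bullet}^T-\operatorname{tr}Q|$. The Hanson–Wright inequality [19] states that
$$\mathbb P(\chi_j>u)\le2\exp\big(-c\min\{u^2/\|Q\|_F^2,\;u/\|Q\|\}\big).$$
Hence $\mathbb E\exp(\chi_j/(C\|Q\|_F))\le2$. Multiply over the independent rows, and apply Markov's inequality and a union bound over $\mathcal Q$. ∎

### C.2 Proof of Lemma 2

(i) By Lemma 1(a),
$$\sum_i(|T_i|-N)^2\le6pq|T|\le\frac{6mN^2}{\alpha k}.$$
So there are $O(m/\sqrt k)$ atypical atoms. The bound on their squared sizes follows from $|T_i|^2\le2N^2+2(|T_i|-N)^2$. The bound on their sizes then follows from Cauchy–Schwarz.

(ii) By Lemma 1(b),
$$\sum_{i\ne i'}|T_i\cap T_{i'}|^2\le C_0k^2|T|=C_0kmN=o(mN^2).$$
Together with (i), this proves the claim about $X_1X_2^T$. The remaining diagonal entries are at most $2\Lambda^2N$ in magnitude, which gives the Schatten bound.

Take $X'=\operatorname{clip}(X_1,\Lambda\sqrt{2N})$. By Cauchy–Schwarz and the Hoffman–Wielandt inequality, the singular values of $X_1$ satisfy
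$$\|X''\|_F^2\le\sum_a(\sigma_a^2-2\Lambda^2N)_+\le\sqrt m\cdot o(N\sqrt m).$$

(iii) Put $\ell=\lfloor m^{1/2+\delta}\rfloor$. If $\ell$ atoms had $n_i\ge h$, Lemma 1(c) would give $h\ell\le C_0(\ell+|U|)$. Then $\ell\le2C_0|U|/h=O(N)$, which is false. So Lemma 1(c) applies to the set of all atoms with $n_i\ge h$. The sum $e$ of their counts satisfies $e\le C_0(e/h+|U|)\le e/2+C_0|U|$.

(iv) Atoms with $n_i<2C_0$ contribute at most $2C_0\sum_in_i=2C_0k|U|$. By (iii), those with $2C_0\le n_i\le h$ contribute at most $2C_0h|U|$.

(v) A typical atom with $n_i\ge k$ contributes at most $2(1+C_0)n_i/N$. By (iii) with $h=k$, these terms total at most $C|U|/N$. The remaining terms total at most $m\cdot O(k/N)^t=O(m^{1-\delta t})=o(1)$.

(vi) By (i), $\|A(X-\bar X)\|_F^2=o(nmN)$. By Lemma 1(d), $\|A-\bar A\|_F^2\le Cnm/H^2$. Decomposing $\bar X$ as in (ii) gives
$$\|(A-\bar A)\bar X\|_F\le C\sqrt N\,\|A-\bar A\|_F+C\sqrt n\,\|X''\|_F\le\big(C/H+o(1)\big)\sqrt{nmN}.$$
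Divide by $\sqrt{k|J||T|}\ge\sqrt{\gamma nmN}$. ∎
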